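\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title[Regularized Newton Method and Level Sets]{Optimal Complexity of a Regularized Newton Method That Uses Only Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the Hessian is regularized by the norm of the gradient, the resulting Newton's direction is determined by the level sets of the objective function.

From this direction we build an accelerated regularized Newton's method (ARNM), which generates the same sequence for $f$ and for its increasing transformations. We bound its complexity for every smooth quasiconvex function whose stationary points are minimizers. If some unknown transformation of $f$ is convex with a Lipschitz Hessian, then ARNM minimizes it at the rate $O(k^{-7/2})$, the optimal rate for methods that are given this convex function.

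For quasiconvex functions that are $\gamma$-quasar-convex the rate is $O(\gamma^{-3}k^{-7/2})$, and we prove a lower bound of the same order for all deterministic second-order methods. A step of ARNM takes one Hessian and logarithmically many gradient directions.
\end{abstract}

\maketitle

\section{Introduction}

A minimization problem stays the same when the objective function $f$ is replaced by $\phi\circ f$ with an increasing $\phi$. The complexity bounds for Newton's method do not: such a transformation can destroy convexity and make the smoothness constants infinite.

R.~Polyak \cite{P09} obtained a globally convergent Newton's method for convex functions by adding $\|\nabla f(x)\|I$ to the Hessian. In \cite{P17} he gave a bound of the form $N_0+O(\ln\ln\eps^{-1})$ for the number of damped steps, without assuming self-concordance. He pointed out that the constants in $N_0$ depend on the coordinates chosen for $x$. They depend just as much on the scale chosen for the values of $f$.

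For convex functions with a Lipschitz Hessian the complexity is now understood. Cubic regularization \cite{NP} and regularization by $\|\nabla f(x)\|^{1/2}$ (see \cite{DN}, \cite{Mi}) give the rate $O(k^{-2})$. The acceleration of Monteiro and Svaiter \cite{MS} gives $O(k^{-7/2})$ with a one-dimensional search at each step, and the search was removed in \cite{CHJJS}, \cite{KG}. No deterministic second-order method has a better rate \cite{ASS}. These accelerated methods rely on convexity and on the magnitudes of the derivatives.

Less is known without convexity. Star-convex functions admit the second-order rate $O(k^{-2})$ \cite{NP}. For $\gamma$-quasar-convex functions, defined by \eqref{quasar} below, the optimal first-order rate is $\gamma^{-2}k^{-2}$ up to logarithms \cite{HSS}. We know of no faster second-order rate, even when such functions are also quasiconvex.

Some methods are insensitive to the scale of $f$. Among them are the normalized gradient method for quasiconvex functions (see \cite{HLS}, \cite{N84}) and the coordinate methods of \cite{LGK}, which use comparisons and include an accelerated scheme for strongly convex functions. The classical Newton's direction is invariant up to a scalar factor \cite{SBHTH}.

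The purpose of this paper is to show that the optimal second-order rate requires neither the values of $f$ nor its convexity. Convex level sets and their local geometry are enough.

First, we express Polyak's direction through the unit normals of the level sets, define a damped step in the same terms, and find the area where this step converges quadratically.

Second, we accelerate the step and bound the complexity of the resulting method by two characteristics of the level sets (Theorem \ref{Tmain} and Corollary \ref{Cmain}). Let $\|x_0-x^*\|\le R$. For every increasing transformation $h$ of a quasiconvex $f$ that is $\gamma$-quasar-convex with an $M$-Lipschitz Hessian, we obtain after $k$ steps
\begin{equation}\label{intro}
h(\hat x_k)-h(x^*)=O\left(\frac{MR^3}{\gamma^3k^{7/2}}\right)
\end{equation}
(Theorem \ref{Trate}). A convex $h$ has $\gamma=1$. The method knows neither $h$ nor $M$.

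Third, we prove that \eqref{intro} has the optimal order in both $k$ and $\gamma$, up to the logarithmic cost of a step. This holds even among methods that receive the values and the derivatives of $h$ itself (Theorem \ref{Tlower}).

The main tool is the dilation length of the family of sublevel sets, which takes the place of the function values in the analysis. The coupling of two sequences comes from Nesterov's acceleration (see \cite{AO}, \cite{N04}), and the use of steps of a prescribed radius comes from \cite{CJJ}. The lower bound builds on the chain constructions of \cite{ASS}, \cite{CDHS}, \cite{N04}.

Throughout, $C$ denotes positive absolute constants, and $B(x,r)$ is the closed Euclidean ball.

\section{Regularized Newton's Direction and Level Sets}

We call a continuous $f:\Rn\to\RR$ \emph{admissible} if its sublevel sets are convex, the set $X^*$ of its minimizers is not empty, and outside $X^*$ it is of class $C^2$ with $\nabla f\ne0$. We fix $x^*\in X^*$ and write $f^*=f(x^*)$. Only a ball around the starting point will be used, so it is enough to have $f$ defined near this ball.

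Admissible functions $f$ and $h$ are \emph{equivalent} if $h=\phi\circ f$ with a strictly increasing $\phi$. They have the same sublevel sets, hence the same outer unit normals
$$\nu(x)=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad x\notin X^*.$$
Convexity of the sublevel sets gives, for $z\notin X^*$,
\begin{equation}\label{cut}
f(x)\le f(z)\quad\Longrightarrow\quad(\nu(z),x-z)\le0 .
\end{equation}
This applies to all $x$ near $x^*$. Therefore
$$d(z)=(\nu(z),z-x^*)>0 .$$
The number $d(z)$, used in \cite{N84}, is the distance from $x^*$ to the tangent hyperplane at $z$.

Let $y\notin X^*$ and $\nu=\nu(y)$, and let $P$ be the orthogonal projection onto $\nu^\perp$. The Jacobian of the normal field is
\begin{equation}\label{jac}
\nu'(y)=\frac{P\nabla^2f(y)}{\|\nabla f(y)\|}.
\end{equation}
Its restriction $S$ to $\nu^\perp$ is symmetric, and the eigenvalues of $S$ are the principal curvatures of the level set. The remaining part of $\nu'(y)$ is the vector $b=\nu'(y)\nu\in\nu^\perp$.

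\begin{theorem}\label{Tdir}
The operator $S$ is positive semidefinite. For $\mu>0$ the vector
$$r_\mu=w_\mu-\nu,\qquad w_\mu=(S+\mu I)^{-1}b,$$
is a descent direction, and it is the same for all equivalent functions. If
$H=\nabla^2f(y)+\mu\|\nabla f(y)\|I$
is positive definite, then $r_\mu$ is a positive multiple of $-H^{-1}\nabla f(y)$.
\end{theorem}

\begin{proof}
By \eqref{cut} and continuity, $y$ minimizes $f$ on $y+\nu^\perp$. Hence $S\succeq0$. The vector $r_\mu$ is defined by the normal field, and $(\nu,r_\mu)=-1$. From \eqref{jac} we get
$$PHr_\mu=\|\nabla f(y)\|\big((S+\mu I)w_\mu-b\big)=0 .$$
Thus $Hr_\mu=-\lambda\nu$, where $\lambda=(Hr_\mu,r_\mu)>0$.
\end{proof}

For $\mu=1$ this is the direction of \cite{P09}, \cite{P17}. The first power of $\|\nabla f\|$ is essential: with any other power the direction is not invariant even under multiplication of $f$ by a constant.

\begin{example}
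The functions $\|Ax\|$, $-\exp(-\|Ax\|^2)$ and $\sqrt{1+\|Ax\|^2}$ are equivalent to a quadratic function. The first is not smooth and the second is not convex. On the third, the classical Newton's method can diverge (see \cite{P17}).
\end{example}

\begin{example}
For $f(x)=(x_1/x_2)^2$ on the half-plane $x_2>0$ we have $S=0$ and $b\ne0$. By \eqref{jac}, this is incompatible with a positive semidefinite Hessian. So $f$ is not equivalent to a convex function, although all directions $r_\mu$ are well defined.
\end{example}

\section{Damped Regularized Newton's Step}

The level sets do not determine the entry $(\nabla^2f(y)\nu,\nu)/\|\nabla f(y)\|$, which is responsible for the length of Newton's step. We replace it by a one-dimensional search.

Given $\rho>0$, we consider the points $z=y-t\nu+u$ with $u\in\nu^\perp$ such that, for some $\mu\ge0$,
\begin{equation}\label{path}
0\le t\le\rho,\qquad\|u\|\le\rho,\qquad(S+\mu I)u=tb,\qquad\mu(\rho-\|u\|)=0 .
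\end{equation}
All of them satisfy $\|z-y\|\le\sqrt2\rho$. If $\mu>0$, then $z=y+tr_\mu$.

\begin{lemma}\label{Lpath}
There is a path of length at most $3n\rho$ that consists of points \eqref{path} and joins $y$ to a point with $t=\rho$.
\end{lemma}

\begin{proof}
If $\|w_\mu\|\le1$ for all $\mu>0$, then $w_0=\lim_{\mu\to0}w_\mu$ exists and $Sw_0=b$. We take the segment $y+t(w_0-\nu)$, $0\le t\le\rho$.

Otherwise $\|w_{\mu_1}\|=1$ for some $\mu_1>0$, because $\|w_\mu\|$ decreases to zero. The arc
$$t=\frac{\rho}{\|w_\mu\|},\qquad u=\frac{\rho w_\mu}{\|w_\mu\|},\qquad0<\mu\le\mu_1,$$
satisfies \eqref{path} and ends at $t=\rho$. Along the arc $t$ is monotone.

Take an orthonormal eigenbasis of $S$ with eigenvalues $\lambda_i$. If $b_i=0$, then $u_i=0$. If $b_i\ne0$, then $u_i$ has a constant sign and
$$\Big(\frac{\rho b_i}{u_i}\Big)^2=\sum_j\frac{b_j^2}{(1+(\lambda_j-\lambda_i)\xi)^2},\qquad\xi=\frac1{\lambda_i+\mu}.$$
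The right side is convex in $\xi$. Hence $|u_i|$ is unimodal and its variation is at most $2\rho$.

So the arc has length at most $(2n-1)\rho$. In particular, it has a limit as $\mu\to0$, where $Su=tb$. The segment from $y$ to this limit satisfies \eqref{path} with $\mu=0$ and has length at most $\sqrt2\rho$.
\end{proof}

Let $c(z)=(\nu(z),\nu)$, so that $c(y)=1$. The \emph{damped step of radius $\rho$ from $y$} finds a point $z$ as follows.
\begin{enumerate}
\item[1.] If $c\ge-1/8$ at the end of the path, take the end as $z$.
\item[2.] Otherwise bisect the path by arc length, keeping a piece with $c>1/8$ at one end and $c<-1/8$ at the other. Take as $z$ the first midpoint with $|c|\le1/8$.
\end{enumerate}
If a trial point is a minimizer, we take it as $z$. An infinite bisection converges to a minimizer, since $\nu$ is continuous outside $X^*$, and then $z$ is its limit. In both cases the problem is solved. The number of trials needed for a given accuracy is bounded in Theorem \ref{Trate}.

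The quality of the step depends on the \emph{defect}
$$\omega(y,z)=\min_{\theta\ge0}\|P\nu(z)-\theta\,\nu'(y)(z-y)\| ,$$
which is again defined by the level sets. For any equivalent $h$, the choice $\theta=\|\nabla h(y)\|/\|\nabla h(z)\|$ and the equality $P\nabla h(y)=0$ give
\begin{equation}\label{defect}
\omega(y,z)\le\frac{\|\nabla h(z)-\nabla h(y)-\nabla^2h(y)(z-y)\|}{\|\nabla h(z)\|}.
\end{equation}
In particular, the defect vanishes if $f$ is equivalent to a quadratic function, however ill-conditioned. A related ratio, for a fixed function, is studied in \cite{SJD}.

\begin{theorem}\label{Tstep}
If the damped step of radius $\rho$ from $y$ produces $z\notin X^*$, then
\begin{equation}\label{step}
(\nu(z),y-z)\ge\rho\Big(\frac34-2\omega(y,z)\Big).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{path}, $\nu'(y)(z-y)=Su-tb=-\mu u$. Hence $P\nu(z)=-\theta\mu u+e$ with $\theta\ge0$ and $\|e\|=\omega=\omega(y,z)$. Since $\mu\|u\|=\mu\rho$, we have
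$$-(P\nu(z),u)\ge\rho\|\theta\mu u\|-\rho\omega\ge\rho\|P\nu(z)\|-2\rho\omega .$$
Also $\|P\nu(z)\|\ge1-|c(z)|$. Therefore
$$(\nu(z),y-z)=tc(z)-(P\nu(z),u)\ge tc(z)+\rho(1-|c(z)|)-2\rho\omega .$$
The search ends either with $t=\rho$ and $c(z)\ge0$, or with $|c(z)|\le1/8$. In both cases \eqref{step} follows.
\end{proof}

\section{Local Quadratic Convergence}

The damped step converges quadratically as soon as one equivalent function satisfies the classical local conditions.

\begin{theorem}\label{Tlocal}
Let an equivalent function $h$ have an $M$-Lipschitz Hessian on $B(x^*,m/M)$, and let $\nabla^2h(x^*)\succeq mI$, $m>0$. If $\rho\le m/(12M)$ and $0<\|y-x^*\|\le\rho/4$, then the damped step of radius $\rho$ satisfies
$$\|z-x^*\|\le\frac{16M}{m}\|y-x^*\|^2\le\frac13\|y-x^*\| .$$
\end{theorem}

\begin{proof}
We have $\|z-x^*\|\le2\rho$, so $\|\nabla h(z)\|\ge\frac m2\|z-x^*\|$. We may assume $z\ne x^*$. Since $d(z)>0$,
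$$(\nu(z),y-z)\le(\nu(z),y-x^*)\le\rho/4 .$$
Then \eqref{step} gives $\omega(y,z)\ge1/4$, and \eqref{defect} gives $\|\nabla h(z)\|\le2M\|z-y\|^2$. Hence
$$\|z-x^*\|\le\frac{4M}m\|z-y\|^2\le\frac12\|z-y\| .$$
It follows that $\|z-y\|\le2\|y-x^*\|$. Substituting this in the middle term, we obtain the claim.
\end{proof}

\section{Accelerated Regularized Newton's Method}

Let $x_0$ be a starting point, $R\ge\|x_0-x^*\|$ and $\BB=B(x_0,20R)$. We need a measure of progress that does not depend on the scale of $f$.

Let $\LL(l)=\{x\in\BB:f(x)\le l\}$. For $f^*<l\le l'$ we set
$$\delta(l,l')=\min\{\lambda\ge1:\ \LL(l')-x^*\subset\lambda(\LL(l)-x^*)\}.$$
The \emph{dilation length} between the two levels is
$$\Phi(l,l')=\sup\sum_i\ln\delta(l_{i-1},l_i),$$
where the supremum is over all finite partitions of $[l,l']$. It is the length of the curve of sublevel sets in Thompson's metric \cite{T}, so it is the same for all equivalent functions.

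For $0<\gamma\le1$, a function $h$ is called \emph{$\gamma$-quasar-convex} on a set (see \cite{HSS}) if at the points of this set outside $X^*$
\begin{equation}\label{quasar}
(\nabla h(x),x-x^*)\ge\gamma(h(x)-h^*).
\end{equation}
Convex functions have $\gamma=1$. The ratio $g_1/g_2$ of a convex $g_1\ge0$ and a concave $g_2>0$ is quasiconvex and satisfies \eqref{quasar} on $\BB$ with $\gamma=g_2(x^*)/\max_\BB g_2$.

\begin{lemma}\label{Ldil}
{\rm 1.} If $x,z\in\BB$, $z\notin X^*$ and $(\nu(z),x-z)>0$, then $f(z)<f(x)$ and
$$\delta(f(z),f(x))\ge1+\frac{(\nu(z),x-z)}{d(z)} .$$

{\rm 2.} If $f$ is $\gamma$-quasar-convex on $\BB$, then
$$\Phi(l,l')\le\frac1\gamma\ln\frac{l'-f^*}{l-f^*}.$$
\end{lemma}

\begin{proof}
1. The first claim follows from \eqref{cut}. For $\lambda=\delta(f(z),f(x))$ the point $x^*+(x-x^*)/\lambda$ belongs to $\LL(f(z))$. So \eqref{cut} gives $(\nu(z),x-x^*)\le\lambda d(z)$, which is the second claim.

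2. By \eqref{quasar}, for $x\in\BB$ the function $t^{-\gamma}(f(x^*+t(x-x^*))-f^*)$ does not decrease on $(0,1]$. Hence $\delta(l,l')^\gamma\le(l'-f^*)/(l-f^*)$. The logarithms of these bounds telescope over any partition.
\end{proof}

A \emph{run} of ARNM is specified by an initial point $x_1\in\BB$, a number of steps $N$ and a parameter $\Lambda>0$. Set
\begin{equation}\label{param}
\alpha=\frac{13R}{\sqrt N},\qquad\tau=\min\Big\{1,\frac{100\Lambda}N\Big\},\qquad\rho=\tau\alpha,\qquad v_1=x_0 .
\end{equation}
For $s=1,\dots,N$:
\begin{enumerate}
\item[1.] set $y_s=(1-\tau)x_s+\tau v_s$;
\item[2.] find $z_s$ by the damped step of radius $\rho$ from $y_s$, and set $\nu_s=\nu(z_s)$;
\item[3.] let $x_{s+1}$ be the first of the points $x_s,y_s,z_s$ with the least value of $f$;
\item[4.] let $v_{s+1}$ be the projection of $v_s-\eta_s\nu_s$ onto $B(x_0,R)$, where
$$\eta_s=\frac{\alpha^2}{9\big(\alpha+|(\nu_s,v_s-z_s)|\big)} .$$
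\end{enumerate}
The output is $x_{N+1}$. If $y_s$ or $z_s$ is a minimizer, the method stops and returns it.

A step uses one Jacobian $\nu'$, several normals and two comparisons. Therefore ARNM generates the same points for all equivalent functions.

All trial points lie in $\BB$. Indeed, if $x_s\in\BB$, then their distance from $x_0$ is at most $20(1-\tau)R+\tau(R+\sqrt2\alpha)\le20R$.

\section{Complexity of the ARNM}

\begin{theorem}\label{Tmain}
Let $f$ be admissible and $f^*<l<f(x_1)$. Assume that $\tau=1$ or $\Phi(l,f(x_1))\le\Lambda$. Assume also that for $y,z\in\BB\setminus\LL(l)$
\begin{equation}\label{hyp}
\|z-y\|\le\sqrt2\rho,\quad d(z)<4\alpha\qquad\Longrightarrow\qquad\omega(y,z)\le\frac18 .
\end{equation}
Then the output of the run belongs to $\LL(l)$.
\end{theorem}

\begin{proof}
Suppose not. Then all $x_s,y_s,z_s$ lie outside $\LL(l)$. We show that every step either shrinks the sublevel set or brings $v_s$ closer to $x^*$. The method cannot tell which case occurs, and $\eta_s$ is chosen to be suitable for both.

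For a fixed $s$ write
$$a=(\nu_s,x_s-z_s),\qquad q=(\nu_s,v_s-z_s),\qquad d=d(z_s),$$
$$\sigma=(\nu_s,y_s-z_s)=(1-\tau)a+\tau q,\qquad e=(\nu_s,v_s-x^*)=q+d .$$
We have $|\sigma|\le\sqrt2\tau\alpha$. Since $x^*\in B(x_0,R)$ and $\eta_s\le\alpha/9$,
\begin{equation}\label{dist}
\|v_{s+1}-x^*\|^2\le\|v_s-x^*\|^2-2\eta_se+\frac{\alpha^2}{81}.
\end{equation}

\emph{Case 1: $(1-\tau)a>\tau d/2$.} This is possible only if $\tau<1$. By Lemma \ref{Ldil},
$$\ln\delta(f(z_s),f(x_s))\ge\ln(1+\tau/2)\ge0.4\,\tau .$$
The intervals $[f(z_s),f(x_s)]$ of such steps lie in $[l,f(x_1)]$. Their interiors are disjoint, because $f(x_{s+1})\le f(z_s)$. So the number $N_1$ of these steps satisfies $0.4\,\tau N_1\le\Lambda$. In view of \eqref{param},
\begin{equation}\label{N1}
N_1\le N/40 .
\end{equation}
Further, $-e\le|q|$ and $\eta_s|q|\le\alpha^2/9$. By \eqref{dist}, such a step increases $\|v_s-x^*\|^2$ by at most $19\alpha^2/81$.

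\emph{Case 2: $(1-\tau)a\le\tau d/2$.} Then
\begin{equation}\label{qe}
q\ge\frac\sigma\tau-\frac d2,\qquad e\ge\frac\sigma\tau+\frac d2 .
\end{equation}
If $d<4\alpha$, then \eqref{hyp} and \eqref{step} give $\sigma/\tau\ge\alpha/2$. If $d\ge4\alpha$, then $e\ge(2-\sqrt2)\alpha$. Either way $e\ge\alpha/2$.

Next, $q\le e$, and \eqref{qe} gives $-q\le e-2\sigma/\tau\le e+3\alpha$. Hence
$$\alpha+|q|\le e+4\alpha\le9e,$$
that is, $\eta_se\ge\alpha^2/81$. By \eqref{dist}, such a step decreases $\|v_s-x^*\|^2$ by at least $\alpha^2/81$.

Summing over all steps, we obtain
$$0\le R^2+\frac{\alpha^2}{81}\big(19N_1-(N-N_1)\big).$$
Together with \eqref{param} and \eqref{N1} this yields $N\le N/2+81N/169<N$, a contradiction.
\end{proof}

\begin{corollary}\label{Cmain}
Let $\Phi(l,f(x_1))\le\Lambda$, and for some $K>0$ and $0\le p\le2$ let
\begin{equation}\label{K}
\omega(y,z)\le K\|z-y\|^pd(z),\qquad y,z\in\BB\setminus\LL(l).
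\end{equation}
Then the output of the run belongs to $\LL(l)$ whenever
\begin{equation}\label{Nbound}
N\ge C\min\Big\{(KR^{p+1}\Lambda^p)^{\frac2{3p+1}},\ (KR^{p+1})^{\frac2{p+1}}\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
Under \eqref{K}, condition \eqref{hyp} follows from
\begin{equation}\label{suff}
64K\tau^p\alpha^{p+1}\le1 .
\end{equation}
The bounds $\tau\le100\Lambda/N$ and $\tau\le1$ give the two terms in \eqref{Nbound}.
\end{proof}

With $p=2$ the corollary applies to every admissible $f$ of class $C^3$ and every $l>f^*$. Indeed, on the compact set $\BB\cap\{f\ge l\}$ both $d(x)$ and $(\nabla f(x),x-x^*)$ are at least some $\kappa>0$. Then \eqref{defect} gives a finite $K$, and integration along the rays from $x^*$ gives $\Phi(l,l')\le(l'-l)/\kappa$.

The parameters \eqref{param} involve neither $K$ nor $p$. For this reason one sequence of points serves all equivalent functions at once.

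\begin{theorem}\label{Trate}
Let $0<\gamma\le1$ and $\Lambda=3/\gamma$. Perform runs with $N=1,2,4,\dots$, the first from $x_0$ and each next one from the previous output. Let $\hat x_k$ be the last output available after $k\ge1$ steps in total.

Let $h$ be any function equivalent to $f$ that is $\gamma$-quasar-convex on $\BB$ and satisfies, for some $M>0$ and $0\le p\le2$,
\begin{equation}\label{taylor}
\|\nabla h(z)-\nabla h(y)-\nabla^2h(y)(z-y)\|\le M\|z-y\|^p,\quad y,z\in\BB\setminus X^* .
\end{equation}
Then
\begin{equation}\label{rate}
h(\hat x_k)-h^*\le\frac{CMR^{p+1}}{\gamma^{p+1}k^{(3p+1)/2}} .
\end{equation}
If $\nabla h$ is $L$-Lipschitz on $\BB$, then, until a point with $h-h^*\le\eps$ is tried, each step evaluates at most $C\ln(2+nLR^2/(\gamma\eps))$ normals.
\end{theorem}

\begin{proof}
By invariance we may take $f=h$. If $z\in\BB$ and $h(z)-h^*>\eps$, then \eqref{quasar} gives
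\begin{equation}\label{gd}
\|\nabla h(z)\|\,d(z)\ge\gamma\eps .
\end{equation}
By \eqref{defect} and \eqref{taylor}, condition \eqref{K} holds for $l=h^*+\eps$ with $K=M/(\gamma\eps)$. Let
$$\eps_N=\frac{64\cdot300^2\cdot13^3\,MR^{p+1}}{\gamma^{p+1}N^{(3p+1)/2}} .$$
Since $\tau\le300/(\gamma N)$, inequality \eqref{suff} holds for $\eps=\eps_N$.

We claim that the run of length $N$ ends with $h-h^*\le\eps_N$. A run never increases $h$, so we may assume that it starts above this level. For $N=1$ we have $\tau=1$, and Theorem \ref{Tmain} applies. For $N>1$ the run starts, by induction, with $h-h^*\le\eps_{N/2}\le2^{7/2}\eps_N$. By Lemma \ref{Ldil}, the dilation length down to the level $h^*+\eps_N$ is at most $\gamma^{-1}\ln2^{7/2}<\Lambda$. So Theorem \ref{Tmain} applies again.

After $k$ steps the last completed run has length $N\ge k/4$. This proves \eqref{rate}.

It remains to count the trials. Let $z,z'$ be the ends of the piece kept after $j$ bisections, and let $h(z)-h^*>\eps$. Then $\|z-z'\|\le39nR\,2^{-j}$ by Lemma \ref{Lpath}, and $\|\nabla h(z)\|\ge\gamma\eps/(21R)$ by \eqref{gd}. Therefore
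$$\frac14\le\|\nu(z)-\nu(z')\|\le\frac{2L\|z-z'\|}{\|\nabla h(z)\|}\le\frac{CnLR^2}{\gamma\eps}\,2^{-j},$$
which gives the required bound on $j$.
\end{proof}

Condition \eqref{taylor} holds with $p=2$ for a Lipschitz Hessian, with $1<p<2$ for a H\"older Hessian, and with $p=1$ for a Lipschitz gradient. For $p=2$ we obtain \eqref{intro}.

\begin{corollary}\label{Cstrong}
Let $f$ be equivalent to an $m$-strongly convex function with an $M$-Lipschitz Hessian on $\Rn$, and let $R$ and the ratio $m/M$ be known. Then, for $0<\eps\le m/(48M)$, a point of $B(x^*,\eps)$ can be found from the level sets of $f$ in
$$O\Big(\Big(\frac{MR}m\Big)^{2/7}+\ln\ln\frac m{M\eps}\Big)$$
damped steps.
\end{corollary}

\begin{proof}
Let $R>m/(48M)$. By \eqref{rate} and strong convexity, $C(MR/m)^{2/7}$ steps give a point of $B(x^*,R/2)$. We take it as the new $x_0$, halve $R$ and repeat. The numbers of steps decrease geometrically. Once $R\le m/(48M)$, we apply Theorem \ref{Tlocal} with $\rho=m/(12M)$.
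\end{proof}

The same scheme also yields the accelerated first-order rate from gradient directions and comparisons, with no search.

\begin{corollary}\label{Cfirst}
Replace the damped step in ARNM by $z_s=y_s-\rho\nu(y_s)$. Then for every equivalent $h$ that is $\gamma$-quasar-convex with an $L$-Lipschitz gradient on $\BB$, the runs of Theorem \ref{Trate} give
$$h(\hat x_k)-h^*\le\frac{CLR^2}{\gamma^2k^2}.$$
\end{corollary}

\begin{proof}
Put $\omega_1(y,z)=\frac12\|\nu(z)-\nu(y)\|$. The new step satisfies
$$(\nu(z),y-z)\ge\rho(1-2\omega_1(y,z)),\qquad\omega_1(y,z)\le\frac{L\|z-y\|}{\|\nabla h(z)\|}.$$
These inequalities replace \eqref{step} and \eqref{defect} in the proofs of Theorem \ref{Tmain} and of \eqref{rate}, with $p=1$ and $M=L$.
\end{proof}

\section{Lower Complexity Bound}

For convex functions the exponent $7/2$ is optimal by \cite{ASS}. We now show that the factor $\gamma^{-3}$ in \eqref{intro} is necessary as well. We consider deterministic methods that choose each point from the values, gradients and Hessians of $f$ at the previous points.

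\begin{theorem}\label{Tlower}
There is an absolute constant $C_1$ with the following property. Let $0<\gamma\le1$, $M,R>0$, $N\ge(2/\gamma)^{C_1}$, $n\ge5N$ and $x_0\in\Rn$. For every deterministic method there is an admissible $f\in C^3(\Rn)$ with an $M$-Lipschitz Hessian and a minimizer $x^*\in B(x_0,R)$, such that $f$ is $\gamma$-quasar-convex on $\Rn$ and the first $N$ points of the method satisfy
$$f(x)-f^*\ge\frac{MR^3}{C_1\gamma^3N^{7/2}} .$$
\end{theorem}

We combine about $1/\gamma$ convex problems so that they have to be solved one after another. The combination is steep in the variables of the problems already solved. For this reason each problem is made exactly quadratic near its minimizer.

Fix a convex $\vartheta\in C^\infty(\RR)$ with $\vartheta(t)=0$ for $t\le0$ and $\vartheta'(t)=1$ for $t\ge1/20$. Then $0\le\vartheta'\le1$ and $t-1/20\le\vartheta(t)\le t_+$, where $t_+=\max\{t,0\}$.

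\begin{lemma}\label{Lblock}
For every even $k\ge2$ there is a convex $g\in C^\infty(\RR^k)$ with $g\ge0$ and $g(0)\le2$, which vanishes at a point of norm at most $k^{3/2}$ and has the following properties.
\begin{enumerate}
\item[1.] $\|\nabla g\|\le C\sqrt{(1+g)/k}$ and $\|\nabla^2g\|,\|\nabla^3g\|\le C/k$. Moreover, $\nabla^3g=0$ where $g<1/4$.
\item[2.] Let $0\le j<k/2$, and let $x$ be supported on the first $j$ coordinates. Then $g(x)\ge1/2$, and $\nabla g(x)$ and the range of $\nabla^2g(x)$ are supported on the first $j+1$ coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_i=x_i-x_{i+1}$, where $x_{k+1}=0$, and $\zeta(u)=(1-\cos10u)/50$. Define
$$Q=\frac1k\sum_{i=1}^k(u_i-1)^2,\qquad Z=\frac1k\sum_{i=1}^k\zeta(u_i),\qquad g=Q+\vartheta\Big(Q-2Z-\frac14\Big).$$
The function $\chi(u)=u^2-\zeta(u)$ is convex, $\chi'(0)=\chi''(0)=0$, and
\begin{equation}\label{chain}
Q-Z=\frac1k\sum_{i=1}^k\chi(u_i)-\frac{2x_1}k+1 .
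\end{equation}
The function $(A,A')\mapsto A+\vartheta(A'-A-1/4)$ is convex and nondecreasing in both arguments. Substituting $A=Q$ and $A'=2(Q-Z)$, we see that $g$ is convex.

Since $0\le Z\le1/25$, we have $Q\le g\le2Q$. Thus $g(0)\le2$, and $g$ vanishes at $(k,k-1,\dots,1)$. Where $Q<1/4$ we have $g=Q$. Where $Q>2/5$, the function $g$ differs from $2(Q-Z)$ by a constant.

The map $x\mapsto u$ has norm at most $2$. Hence $\|\nabla Q\|\le4\sqrt{Q/k}$ and $\|\nabla Z\|\le C/\sqrt k$, while the second and third derivatives of $Q$ and $Z$ are at most $C/k$ in norm. The terms with $\vartheta''$ and $\vartheta'''$ in the derivatives of $g$ vanish unless $Q\le2/5$. The chain rule now gives 1.

In the situation of 2 we have $u_i=0$ for all $i>j$, so $Q>1/2$. The claim follows from \eqref{chain}.
\end{proof}

\begin{lemma}\label{Louter}
For every integer $\ell\ge1$ there is a quasiconvex $\Psi\in C^3(\RR_+^\ell)$, nondecreasing in each argument, with $\Psi(0)=0$ and the following properties.
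\begin{enumerate}
\item[1.] If $a_i\ge1/4$, then $\Psi(a)\ge3\ell$ and $\partial_i\Psi(a)\le1.1$.
\item[2.] If $a_i\ge1/4$, $j>i$ and $a_j\le2$, then near $a$ the function $\Psi$ does not depend on its $j$th argument.
\item[3.] $\sum_ia_i\partial_i\Psi(a)\ge\Psi(a)/(112\ell)$.
\item[4.] $\|\nabla^j\Psi(a)\|\le(2\ell)^C\Theta^{1-j}$ for $j=1,2,3$, where $\Theta=1+\max_ia_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_0=11/(10+\ell^{-1/4})\in[1,1.1]$. For $1\le i\le\ell$ put
$$t_i=3(2\ell-i),\qquad c_i(t)=c_0+\frac t{100\ell}+\vartheta(t-t_i),\qquad\beta_i=\frac{1+a_i}{c_i(t)},$$
and let
$$G(a,t)=\sum_{i=1}^\ell(11\beta_i-10)_+^4 .$$
The function $G$ is convex and nondecreasing in $a$, and $G(0,0)=1$. It vanishes for large $t$, and $\partial_tG<0$ where $G>0$. So the equation $G(a,t)=1$ defines a $C^3$ function $t=\Psi(a)\ge0$. Its sublevel sets $\{a:G(a,t)\le1\}$ are convex.

Below $t=\Psi(a)$. Each term of $G$ is at most $1$, so $\beta_i\le1$. Also $1/(100\ell)\le c_i'\le1.01$ and
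\begin{equation}\label{dPsi}
\partial_i\Psi=\frac{\pi_i}{\sum_j\pi_j\beta_jc_j'(t)}\ge0,\qquad\pi_i=\frac{(11\beta_i-10)_+^3}{c_i(t)} .
\end{equation}

1. If $a_i\ge1/4$, then $c_i(t)\ge5/4$, whereas $c_i(t_i+1/20)\le1.21$. Hence $t>t_i+1/20>3\ell$ and $c_i'(t)\ge1$. If $\pi_i>0$, then $\beta_i>10/11$, and \eqref{dPsi} gives $\partial_i\Psi\le1.1$.

2. Here $t>t_j+3$, so $c_j(t)\ge3.95$ and $\beta_j<10/11$. The $j$th term of $G$ vanishes near $(a,t)$.

3. Let all coordinates of $\bar a$ be equal to $t/(100\ell c_0)$. Then $(1+\bar a_i)/c_i(t)\le1/c_0$, so $G(\bar a,t)\le1=G(a,t)$. Convexity of $G$ in $a$ gives $(\nabla\Psi(a),a-\bar a)\ge0$. By \eqref{dPsi}, $\sum_i\partial_i\Psi\ge1/1.01$. It remains to note that $101c_0<112$.

4. The numbers $c_i(t)$ are at least $1$ and differ from each other by at most $3\ell$. The largest of them is at least $\Theta$, and one with $\beta_i>10/11$ is at most $1.1\Theta$. Hence $\Theta/(4\ell)\le c_i(t)\le5\ell\Theta$ for all $i$.

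The derivatives $c_i''$ and $c_i'''$ are bounded by $C$ and vanish unless $c_i\le1.21$. Since $\beta_i\le1$, the derivatives of order $j\le3$ of the $i$th term of $G$ with respect to $(a,t)$ are at most $Cc_i(t)^{-j}$. The largest term of $G$ is at least $1/\ell$. Therefore
$$\|\nabla^jG\|\le(2\ell)^C\Theta^{-j},\qquad|\partial_tG|\ge(2\ell)^{-C}\Theta^{-1}.$$
Differentiating $G(a,\Psi(a))=1$ one, two and three times, we obtain 4.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlower}]
We may take $x_0=0$. Assume first that $\gamma\le1/112$, and let
$$\ell=\lfloor1/(112\gamma)\rfloor,\qquad k=2\lceil N/\ell\rceil .$$
Then $2N\le\ell k\le4N$. For $x=(x^1,\dots,x^\ell)$ with blocks $x^i\in\RR^k$ define
$$F(x)=\Psi(a(x)),\qquad a_i(x)=g(x^i).$$
The function $F$ is quasiconvex and nonnegative. It vanishes at a point $\bar x$ with $a(\bar x)=0$ and $\|\bar x\|\le R_0=(\ell k^3)^{1/2}$. Convexity of $g$ and part 3 of Lemma \ref{Louter} give
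$$(\nabla F(x),x-\bar x)\ge\sum_ia_i\partial_i\Psi\ge\gamma F(x).$$
So $F$ is $\gamma$-quasar-convex, and hence admissible.

Let us bound the third derivative along a unit vector $\xi=(\xi^1,\dots,\xi^\ell)$. The derivatives of $a$ along $\xi$ satisfy $\|\dot a\|\le C\sqrt{\Theta/k}$ and $\|\ddot a\|\le C/k$, and
$$\nabla^3F[\xi]^3=\sum_i\partial_i\Psi\,\nabla^3g(x^i)[\xi^i]^3+3\nabla^2\Psi[\dot a,\ddot a]+\nabla^3\Psi[\dot a]^3 .$$
Only blocks with $a_i\ge1/4$ contribute to the sum, and for them $\partial_i\Psi\le1.1$. So the sum is at most $C/k$ in absolute value. By part 4 of Lemma \ref{Louter}, the other two terms are at most $(2\ell)^Ck^{-3/2}$. This is at most $1/k$ if $C_1$ is large enough. Thus $\nabla^2F$ is Lipschitz with the constant $M_0=C/k$.

Next we describe what one evaluation reveals. Let $s=(i-1)k/2+j$, where $1\le i\le\ell$ and $0\le j<k/2$. Let $V_s$ be spanned by all coordinates of the blocks before $i$ and by the first $j$ coordinates of block $i$. Put $V_{\ell k/2}=\RR^{\ell k}$. At $x\in V_s$ we have $a_i\ge1/2$, and the later arguments of $\Psi$ equal $g(0)\le2$. The two lemmas give
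\begin{equation}\label{reveal}
F(x)\ge\ell/2,\qquad\nabla F(x)\in V_{s+1},\qquad\operatorname{range}\nabla^2F(x)\subset V_{s+1}.
\end{equation}
If $\gamma>1/112$, all these properties hold for $\ell=1$, $k=2N$ and the convex function $F=g$. In both cases $\ell\ge1/(224\gamma)$.

Finally, let
$$f(x)=\frac{MR^3}{M_0R_0^3}\,F\Big(\frac{R_0}RU^Tx\Big),$$
where the $n\times\ell k$ matrix $U$ has orthonormal columns. For any such $U$ the function $f$ belongs to the required class, with $x^*=(R/R_0)U\bar x$.

We choose $U$ while the method runs. Number its points by $s=0,\dots,N-1$. When point $s$ is submitted, the columns corresponding to $V_s$ are already fixed. We fix the remaining columns for $V_{s+1}$ orthogonally to the earlier columns and to all points submitted so far. After the last point we complete $U$ in the same way. This is possible because $n\ge\ell k+N$.

Then $U^T$ maps point $s$ into $V_s$. By \eqref{reveal}, the answer at this point depends only on the columns fixed by then, so all answers agree with the final $f$. Each of the $N$ points satisfies
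$$f(x)-f^*\ge\frac{\ell MR^3}{2M_0R_0^3}\ge\frac{\ell^3MR^3}{C(\ell k)^{7/2}}\ge\frac{MR^3}{C_1\gamma^3N^{7/2}} .\qedhere$$
\end{proof}

\section{Concluding Remarks}

The parameter $\Lambda$, and with it $\gamma$, need not be known. For each $N$ one can perform the runs with $\Lambda=1,2,4,\dots,N$ in succession. A run never increases $f$, so the bounds \eqref{Nbound} with $\Lambda\ge1$ and \eqref{rate} remain valid at the cost of a factor $O(1+\ln N)$ in the number of steps. Then $R$ is the only parameter of the method.

The upper bounds count steps, while Theorem \ref{Tlower} counts all evaluations. They agree up to the logarithmic number of normals per step. A logarithm cannot be avoided altogether. For $n=1$ and $f=L(x-x^*)^2/2$ the Hessian is constant, but a normal or a comparison has at most three outcomes. So a method that uses only level sets needs on the order of $\ln(LR^2/\eps)$ of them. We do not know whether this cost can be made additive.

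Theorem \ref{Tlower} concerns deterministic methods and $N$ larger than a fixed power of $1/\gamma$. We have not shown that the second term of \eqref{Nbound}, which governs very large dilation lengths, is sharp.

\end{document}
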